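\documentclass{article}
\usepackage[round]{natbib}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\def\cala{{\cal A}}
\def\calx{{\cal X}}
\def\calc{{\cal C}}
\def\calg{{\cal G}}
\def\cald{{\cal D}}
\def\calf{{\cal F}}
\def\I{\mathbb{I}}
\def\eps{\varepsilon}
\def\poly{\mathrm{poly}}
\DeclareMathOperator*{\E}{E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{How far to subdivide:\\ decoupled classifiers for exponentially many groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decoupled classifier gives each group its own model, but someone must first choose the groups. Existing methods that compete with every choice either train on each candidate group or assume an oracle that searches over groups and classifiers at once. We show that two ordinary black boxes suffice: one learner for groups and one for classifiers. After training on a few randomly chosen {\em pilot cells} of the population, our algorithm outputs a single score. Group-wise thresholds of this score nearly match the best decoupled classifier for every subdivision into polynomially many groups and every monotonic Lipschitz joint loss. Nothing is assumed about the labels. The cost is polynomial in the {\em leakage}, the factor by which a person's features can raise the probability of their sensitive attributes. We prove that repeated sampling from cells and a polynomial dependence on leakage are both necessary.

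Pilots also give black-box transfer learning with no assumption that the labels of different groups are related. To compete with the best $s$ shared classifiers, a new group needs a number of examples that is logarithmic in $s$ and independent of the complexity of the classifiers. Finally, for equally weighted intersections of binary attributes we allow arbitrary leakage, by proving a Goldreich--Levin theorem relative to any empirical risk minimizer, with running time $n^{O(\log n/\log\log n)}$.
\end{abstract}

\section{Introduction}

A model that serves a population well on average may serve some of its groups badly, because the same feature can mean different things for different people. Where it is legal and ethical to use sensitive attributes, \citet{DIKL} propose {\em decoupling}: run an off-the-shelf learner on each group, and then select one classifier per group to minimize a joint loss that expresses both accuracy and fairness. Their method takes a constant number of groups as given. They leave open which intersections of attributes should be treated as groups, and where the subdivision should stop.

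There are many candidates: $m$ binary attributes have $3^m$ intersections. A data scientist might hope to find the right ones with a second off-the-shelf learner, say one for trees over the attributes, and to alternate between the two learners. To see what goes wrong, suppose that an unknown classifier is always right on an unknown half of the population and always wrong on the other half. Two decoupled classifiers would make no mistakes. Yet the labels look like noise to each learner until the other one has succeeded.

We show how to break this deadlock. Call a full setting of the attributes a {\em cell}. Suppose that we can collect a full training set from a few random cells, the {\em pilots}, as one might from a few of the many schools or clinics in a study. The best classifier for a pilot may be useless everywhere else. We therefore ask more of each pilot's model: its residual must be uncorrelated with every classifier in the class {\em and with the models of all earlier pilots}.

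The analysis rests on one observation. If some classifier would help many pilots, then all their models correlate with it, so they cannot be nearly orthogonal. The second requirement turns a correlation between two models into a correlation between the earlier model and the later pilot's {\em data}. That pilot was chosen at random, so the earlier model is useful in the population at large. A short list of models can thus stand in for the whole class, even if the learner never returns the helpful classifier itself. The learner for groups then determines who should use each model.

This argument needs the feature distributions of different cells to overlap, and in general so does every black-box method. Intersections of binary attributes are an exception. For them we design a random weighting of cells that occasionally amplifies any fixed pattern by a large factor, while almost never amplifying a classifier that merely fits the sampled cells.

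\smallskip\noindent
{\bf Remark.} Our results concern what can be computed. They do not say when group-specific treatment is appropriate, and the cautions of \citet{DIKL} apply here too. We have not optimized the polynomials, which are large.

\smallskip
The contributions are: (a) a polynomial reduction from decoupling over an arbitrary family of groups to separate learners for groups and classifiers (Theorem~\ref{thm:main}), (b) a proof that neither of its two requirements can be dropped (Theorem~\ref{thm:lower}), (c) agnostic black-box transfer learning with logarithmically many examples per cell (Theorem~\ref{thm:transfer}), and (d) an algorithm for all intersections that assumes nothing about the features (Theorem~\ref{thm:cube}).

\subsection{Related Work}

\citet{ULP} choose the groups of a decoupled classifier by recursive splitting. Guarantees for rich families of groups begin with \citet{KNRW} and \citet{HKRR}. Multi-group learning \citep{RY,TH} asks for one predictor that competes with the best classifier on each group. Algorithms that avoid enumerating the groups assume an oracle for a combined class of groups and classifiers \citep{GKR,DHL}. \citet{GKR} also consider alternating between separate oracles, which reaches a local optimum. Most recently, \citet{Oko} showed by encoding Max-Cut that the joint optimization can be hard when both separate problems are easy. To our knowledge, Theorem~\ref{thm:main} is the first global guarantee from polynomially many separate calls that holds for arbitrary classes and arbitrary labels. Theorem~\ref{thm:lower} applies to improper algorithms as well.

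\citet{CM} study many tasks that share a few classifiers. \citet{DQ} show that empirical risk minimization is NP-hard in that setting. When all tasks have the same feature distribution and each has a shared classifier of error at most $\eps$, they give a black-box algorithm with error about $3\eps$ on every task. Our guarantee is for the average task, but it is additive and allows different feature distributions. The boosting algorithm of \citet{BBTUZ} shares features across tasks by enumerating them. Reusing the models of earlier tasks is the central idea of lifelong learning \citep{BBV,PU}, where the tasks are assumed to be related. \citet{KSSKO} combine a few large tasks with many small ones in mixed linear regression.

Several of our tools are known. Lemma~\ref{lem:threshold} is the argument of \citet{GHKRW} and \citet{HLRY} that calibration and multiaccuracy imply loss minimization, with or without constraints. Lemmas~\ref{lem:boost} and~\ref{lem:fit} are the boosting arguments of \citet{HKRR} and \citet{TTV}. Counting nearly orthogonal vectors that correlate with a fixed one is familiar from statistical query lower bounds \citep{BFJ}. Sampling rows to optimize a bilinear form goes back at least to \citet{FK}. That approach guesses the solution on the sampled rows, which here would take exponential time. Section~\ref{sec:cube} builds on \citet{GL} and \citet{KM}, whose algorithm \citet{GKK} used to agnostically learn decision trees with constant leaves.

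\section{Preliminaries}

An example consists of a cell $a\in\cala$, features $x\in\calx$ and a label $y\in\{0,1\}$, drawn from a distribution $\cald$. All sets are finite, though possibly very large. We are given a family $\calg$ of {\em groups} $g:\cala\to\{0,1\}$, which may overlap, and a family $\calc$ of {\em classifiers} $c:\calx\to\{0,1\}$. A {\em subdivision} is a partition of $\cala$ into groups $g_1,\ldots,g_s\in\calg$. A {\em decoupled classifier} for it uses some $c_k\in\calc$ on each $g_k$.

An {\em ordinary sample} is a draw from $\cald$. A {\em stratified sample} is a draw from $\cald_a$, the distribution conditioned on a cell $a$ that the algorithm names. A {\em pilot} is a cell drawn from the marginal of $\cald$, from which stratified samples are then taken. Let $\mu$ be the marginal of $x$.

\begin{definition}[Leakage]
The leakage of $\cald$ is at most $B$ if $\cald(x\mid a)\le B\mu(x)$ for all $a,x$. Equivalently, $\cald(a\mid x)\le B\,\cald(a)$.
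\end{definition}

The leakage is 1 when features are independent of attributes. It is at most $1/p$ when the feature distribution depends only on which of several sets of cells, each of probability at least $p$, contains $a$. It places no restriction on how $y$ depends on $(a,x)$.

\begin{definition}[Learner]\label{def:learner}
A learner for a family $\calf$ takes $\alpha,\delta>0$ and independent examples $(z,r)$, with $r\in[-1,1]$, from an arbitrary distribution. It returns a function $h$ with values in $[-1,1]$ such that, with probability at least $1-\delta$,
$$\E[r\,h(z)]\ge\max_{f\in\calf}\bigl|\E[r\,f(z)]\bigr|-\alpha.$$
\end{definition}

Any agnostic learning algorithm, proper or not, provides a learner. On a random binary label of mean $(1+r)/2$, the error of $h$ is $\E[(1+r)/2]-\E[rh]$. So one runs the algorithm for $r$ and for $-r$, negates the second output, and keeps the better on fresh data. The learner for $\calg$ only has to work for the actual distribution of cells. It may request examples from cells of its choice if these are available. An {\em optimal learner} takes a list of points with real weights and returns a member of $\calf$ with the largest weighted sum.

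\smallskip\noindent
{\bf Notation.} $\I[\cdot]$ is the indicator function and $t_+=\max(t,0)$. For functions on $\calx$, $\ip uv=\E_\mu[uv]$ and $\|u\|^2=\ip uu$. A classification $z\in[0,1]$ is a probability of the positive outcome, so its error is $|y-z|$. We take $\eps,\delta\in(0,1/2)$.

\section{Subdividing and the cost of separate learners}

We first show what cannot be done. A {\em black-box algorithm} has access to $\calg$ and $\calc$ only through optimal learners, which return entire truth tables and break ties lexicographically. It has unlimited computation and may output any classifier on $\cala\times\calx$.

\begin{theorem}\label{thm:lower}
Fix positive integers $N,B,n$. In each of the following cases there is a random instance with $|\calg|,|\calc|\le2N$, in which a decoupled classifier on two groups has error 0, but every black-box algorithm that makes at most $N/20$ calls has expected error at least $1/3$.
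\begin{enumerate}
\item {\bf Leakage}: the leakage is $B$, and the algorithm takes $n\le B/10$ samples, ordinary or stratified.
\item {\bf No pilots}: the leakage is 1, and the algorithm takes $n$ ordinary samples.
\end{enumerate}
\end{theorem}

In both cases a joint search over $\calg\times\calc$ would reach error $\eps$ from $O(\log(2N)/\eps)$ ordinary samples. Proofs not given in the text are in the Appendix.

\section{Joint loss and complaints}

\citet{DIKL} imagine a group that points to another classifier, which accepts just as many of its members and makes fewer errors. We seek a score against which no group in $\calg$ has such a complaint. A {\em score} is a function $f:\cala\times\calx\to[0,1]$. A {\em threshold rule} is a function $\theta:[0,1]\to[0,1]$ that is 0 below some $t\in[0,1]$ and 1 above it.

\begin{definition}[Complaint-free]
A score $f$ is $\eps$-complaint-free if, for all $g\in\calg$, all $c\in\calc$ and all threshold rules $\theta$,
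$$\bigl|\E[g(a)\,c(x)\,(y-f)]\bigr|\le\eps\qquad\text{and}\qquad\bigl|\E[g(a)\,\theta(f)\,(y-f)]\bigr|\le\eps.$$
\end{definition}

\begin{lemma}\label{lem:threshold}
Let $f$ be $\eps$-complaint-free, $g\in\calg$ and $c\in\calc$. There is a threshold rule $\theta$ with $\E[g\,\theta(f)]=\E[g\,c]$ and
$$\E\bigl[g\,|y-\theta(f)|\bigr]\le\E\bigl[g\,|y-c|\bigr]+4\eps.$$
The inequality also holds for $\theta(f)=\I[f\ge1/2]$.
\end{lemma}
\begin{proof}
A rule with the required rate of positives exists because we may randomize at the threshold $t$. Since $|y-z|=y+z(1-2y)$, the difference in errors is
$$\E[g(\theta-c)(1-2y)]\le4\eps+2\E[g(\theta-c)(t-f)]+(1-2t)\E[g(\theta-c)].$$
The middle term is nonpositive pointwise. The last vanishes if the rates agree or if $t=1/2$.
\end{proof}

For a subdivision, let $\nu_k=\E[g_k]$, let $\ell_k$ be the error rate within group $k$, and let $p_k=\E[g_kz]$ be its {\em profile}. Following \citet{DIKL}, a joint loss $L(\ell_1,p_1,\ldots,\ell_s,p_s)$ is {\em monotonic} if it is nondecreasing in each $\ell_k$. It is {\em $R$-Lipschitz} if it changes by at most $R\sum_k(\nu_k|\ell_k-\ell_k'|+|p_k-p_k'|)$.

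\begin{corollary}\label{cor:joint}
Let $f$ be $\eps$-complaint-free. For every subdivision into $s$ groups and every monotonic $R$-Lipschitz joint loss, some group-wise threshold rules applied to $f$ have loss at most that of the best decoupled classifier plus $4Rs\eps$. The single classifier $\I[f\ge1/2]$ has error at most that of any decoupled classifier on any such subdivision plus $4s\eps$.
\end{corollary}

Indeed, applying Lemma~\ref{lem:threshold} in each group preserves $p_k$ and raises $\nu_k\ell_k$ by at most $4\eps$. The designer can therefore choose the subdivision and the joint loss after training. Only thresholds remain to be set. To compute such a score, it is enough to find complaints in a weak sense.

\begin{definition}[Auditor]
A $(\gamma,\beta)$-auditor takes $\delta$ and a residual $r=r(a,x,y)\in[-1,1]$, and returns $h:\cala\times\calx\to[-1,1]$. If $|\E[g\,c\,r]|\ge\gamma$ for some $g\in\calg$ and $c\in\calc$, then $\E[hr]\ge\beta$ with probability at least $1-\delta$.
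\end{definition}

\begin{lemma}\label{lem:boost}
Let $\beta\le\eps/2$. An $\eps$-complaint-free score can be computed with probability $1-\delta$ from $\poly(1/\beta)$ calls to an $(\eps,\beta)$-auditor and to a learner for $\calg$. The remaining work is polynomial in $1/\beta$, $\log(1/\delta)$ and the time to evaluate their outputs.
\end{lemma}

\section{Finding complaints with pilots}

\begin{theorem}\label{thm:main}
Let $\calg$ and $\calc$ be arbitrary and let $\cald$ have leakage at most $B$. Given $B$ and a learner for each family, one can compute an $\eps$-complaint-free score with probability $1-\delta$. The number of pilots and of calls to the learners is $\poly(B/\eps)\log(1/\delta)$, and each call asks for accuracy $1/\poly(B/\eps)$. The running time and the number of examples are polynomial in $B/\eps$, $\log(1/\delta)$ and the cost of running the learners and evaluating their outputs. Stratified samples are taken only from pilots, unless the learner for $\calg$ requests others.
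\end{theorem}

There is no dependence on the number of cells or of groups. Fix a residual $r$, and represent cell $a$ by the function
$$\rho_a(x)=\frac{\cald(x\mid a)}{\mu(x)}\,\E[r\mid a,x].$$
Then $|\rho_a|\le B$ and $\ip{\rho_a}{\phi}=\E[r\,\phi(x)\mid a]$ for every $\phi$. We cannot learn $\rho_a$, which is arbitrary, but we can imitate it.

\begin{lemma}\label{lem:fit}
Let $U$ be a finite set of functions $\calx\to[-B,B]$. There is a procedure {\sc Fit}$(a,U,\alpha)$ that returns $u:\calx\to[-B,B]$ such that, with probability $1-\delta$,
$$|\ip{\rho_a-u}{\phi}|\le\alpha\qquad\text{for all }\phi\in\calc\cup U.$$
It samples from $\cald_a$ and $\mu$, and makes $O(B^4/\alpha^2)$ calls of accuracy $\alpha/(8B)$ to the learner for $\calc$. Its other work is polynomial in $B/\alpha$, $|U|$, $\log(1/\delta)$ and the evaluation times.
\end{lemma}

\begin{algorithm}
\caption{Each pilot is fitted against $\calc$ and against all earlier pilots.}\label{alg:pilot}
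\begin{algorithmic}[1]
\Procedure{PilotAudit}{$r,\gamma,B$}
\State $\alpha\gets\gamma^2/16$, \ $T\gets\lceil B^2/\alpha\rceil$
\For{$t=1$ to $T$}
\State draw a pilot $a_t$
\State $u_t\gets$ {\sc Fit}$(a_t,\{u_1,\ldots,u_{t-1}\},\alpha)$
\State $h_t\gets$ learner for $\calg$ on examples $(a,\,r\,u_t(x)/B)$, with accuracy $\gamma^2/(8B)$
\EndFor
\State \textbf{return} the candidates $h_t(a)\,u_t(x)/B$ for $t\le T$
\EndProcedure
\end{algorithmic}
\end{algorithm}

The next lemma is the key step. It says that if one classifier is useful on many pilots, then the models of earlier pilots are useful on later ones.

\begin{lemma}\label{lem:key}
Let $\rho_1,\ldots,\rho_n$ and $u_1,\ldots,u_n$ satisfy $|u_t|\le B$ and $|\ip{\rho_t-u_t}{\phi}|\le\alpha$ for all $\phi\in\calc\cup\{u_i:i<t\}$. For all $c\in\calc$ and $\lambda_1,\ldots,\lambda_n\in[-1,1]$,
\begin{equation}\label{eq:key}
\Bigl(\Bigl|\frac1n\sum_t\lambda_t\ip{\rho_t}{c}\Bigr|-\alpha\Bigr)_+^2\le\frac{B^2}{n}+\alpha+\frac{2}{n^2}\sum_{i<t}\lambda_i\lambda_t\ip{\rho_t}{u_i}.
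\end{equation}
\end{lemma}
\begin{proof}
Let $v=\frac1n\sum_t\lambda_tu_t$. The left side is at most $\ip vc^2$, which is at most $\|v\|^2$ because $\|c\|\le1$. Expand $\|v\|^2$. The diagonal terms contribute at most $B^2/n$. Replacing $\ip{u_t}{u_i}$ by $\ip{\rho_t}{u_i}$ for all $i<t$ changes the total by at most $\alpha$.
\end{proof}

\smallskip\noindent
{\bf All intersections.} Let $\cala=\{0,1\}^m$ with all cells weighted equally, as in the balanced loss of \citet{DIKL}, and suppose that any cell can be sampled. An {\em intersection} fixes the values of some attributes. More generally, a {\em parity group} is an affine subspace of $\cala$. Write $\chi_S(a)=(-1)^{\sum_{i\in S}a_i}$ and $\hat F(S)=\E_a[F(a)\chi_S(a)]$.

We use the following result of \citet{GL} and \citet{KM}. Suppose that for any chosen $a$ we can draw an independent $r\in[-1,1]$ with mean $F(a)$. Then in time $\poly(m,1/\alpha,\log(1/\delta))$ we can find, with probability $1-\delta$, a signed parity whose correlation with $F$ is at least $\max_S|\hat F(S)|-\alpha$. (The algorithm only estimates expectations of products of at most two answers, so random answers do no harm.) The indicator of a parity group is an average of signed parities. Hence this algorithm is a learner for parity groups, and Theorem~\ref{thm:main} gives:

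\begin{corollary}\label{cor:cube}
In this setting, a score that is $\eps$-complaint-free for all $3^m$ intersections, and all parity groups, can be computed from a learner for $\calc$ alone. The time is polynomial in $m$, $B$, $1/\eps$, $\log(1/\delta)$ and the cost of that learner.
\end{corollary}

\section{Transfer learning for small cells}

Now suppose that the attributes carry no usable structure, but each cell can supply a few examples of its own. The transfer bound of \citet{DIKL} is useful when differences in error between classifiers are about the same in all groups. We make no such assumption.

Say that a score $f_a:\calx\to[0,1]$ {\em answers} $c$ in cell $a$ if $|\E[\phi\,(y-f_a)\mid a]|\le\eps$ for $\phi=c$ and for every $\phi=\theta(f_a)$. In that case Lemma~\ref{lem:threshold} holds within the cell for this $c$.

\begin{theorem}\label{thm:transfer}
Let $\cald$ have leakage at most $B$. There is an algorithm that uses $\poly(B/\eps)/\delta$ pilots and calls to a learner for $\calc$, and afterwards, with no further calls, computes a score $f_a$ for any cell from
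$$\poly(B/\eps)\,\log(1/\delta)$$
of its examples. For every $c\in\calc$, the score $f_a$ answers $c$ with probability at least $1-\delta$ over the training, a random cell $a$ and its examples. The time is polynomial in $B/\eps$, $1/\delta$ and the cost of the learner. In particular, with $\delta=\eps/s$ the expected error of $\I[f_a\ge1/2]$ is at most
$$\min_{c_1,\ldots,c_s\in\calc}\ \E_a\Bigl[\min_{k\le s}\Pr[c_k(x)\ne y\mid a]\Bigr]+5\eps.$$
\end{theorem}

The benchmark is the best decoupled classifier on {\em any} partition of the cells into $s$ parts. Only the pilots need enough data to learn $\calc$. Some dependence on $\log s$ is needed, of exactly this order: give each cell an independent random labeling of $\lfloor\log_2s\rfloor$ equally likely points.

\section{Intersections with unbounded leakage}\label{sec:cube}

Rich features may reveal the attributes completely. For general $\calg$, Theorem~\ref{thm:lower} then rules out efficient algorithms. We return to the setting of Corollary~\ref{cor:cube}, where one can do much better.

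\begin{theorem}\label{thm:cube}
Let the cells be uniform on $\{0,1\}^m$, let the distributions $\cald_a$ be arbitrary, and let $\calg$ consist of all parity groups. Let $d=\max(1,\ln|\calc|)$ and $n=\max(n_0,d/\eps)$, where $n_0$ is an absolute constant. Given stratified samples and an optimal learner for $\calc$, one can compute an $\eps$-complaint-free score with probability $1-\delta$ in
$$\poly\bigl(m,\log(1/\delta)\bigr)\cdot n^{O(\log n/\log\log n)}$$
steps. A call to the learner is charged the length of its input, and evaluating a classifier is one step.
\end{theorem}

For comparison, there are $2^m$ parities. Even the intersections of probability at least $\eps$ number $n^{\Theta(\log n)}$ when $m$, $d$ and $1/\eps$ are polynomially related.

Let $F_c(a)=\E[r\,c(x)\mid a]$. An auditor must find some $c$ for which $F_c$ has a noticeable Fourier coefficient. The usual proof of the Goldreich--Levin theorem guesses the parity on a small random subspace. That is not enough here. Such a subspace has a short description, so $\calc$ may contain, for each subspace and each guess, a classifier that fits it perfectly and is useless elsewhere.

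Algorithm~\ref{alg:amplify} instead applies $j$ random operators, each of which involves too many random bits to be anticipated by $\calc$:
$$(W_iF)(a)=\frac1{\sqrt N}\sum_{k=1}^N\sigma_{ik}F(a+z_{ik}).$$
Here the $\sigma_{ik}$ are random signs, the $z_{ik}$ are random cells, and addition is modulo 2. The operator $W_i$ multiplies each Fourier coefficient by a roughly Gaussian number, and a product of $j$ such numbers has a heavy tail. A function with one large coefficient is therefore sometimes amplified greatly. If all coefficients are small, the multipliers average out. In the next lemma and in the proof of Theorem~\ref{thm:cube}, norms and inner products refer to the uniform distribution on $\cala$.

\begin{lemma}\label{lem:flat}
If $\|F\|\le V$ and $\max_S|\hat F(S)|\le VN^{-1/4}$, then $\Pr[\|W_iF\|>2V]\le e^{-\sqrt N/5}$.
\end{lemma}

\begin{algorithm}
\caption{One trial of the auditor for unbounded leakage.}\label{alg:amplify}
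\begin{algorithmic}[1]
\Procedure{Amplify}{$r,j,N,M$}
\State draw uniform $z_{ik}\in\{0,1\}^m$ and $\sigma_{ik}\in\{\pm1\}$ for $i\le j$, $k\le N$
\For{$b=1$ to $M$}
\State draw uniform $a_b\in\{0,1\}^m$ and $\tau_b\in\{\pm1\}$
\ForAll{$(k_1,\ldots,k_j)\in\{1,\ldots,N\}^j$}
\State draw one example $(x,r)$ from cell $a_b+z_{1k_1}+\cdots+z_{jk_j}$
\State add $x$ to the list with weight $\tau_b\,\sigma_{1k_1}\cdots\sigma_{jk_j}\,r$
\EndFor
\EndFor
\State \textbf{return} $c\in\calc$ with the largest absolute weighted sum \Comment{Two calls}
\EndProcedure
\end{algorithmic}
\end{algorithm}

\section{Conclusions}

The groups of a decoupled classifier do not have to be chosen in advance. With a few pilots and separate learners for groups and classifiers, one score serves every subdivision and every monotonic Lipschitz joint loss, and small groups need very little data of their own. For arbitrary families of groups, the cost of doing this with black boxes is governed, up to a polynomial, by how much the features reveal about the attributes.

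For intersections with unbounded leakage our running time is quasi-polynomial. We do not know whether it can be made polynomial.

\appendix
\section{Proofs}

Every estimate and every call to a learner uses fresh examples, and estimates are justified by Hoeffding's inequality. The allowed failure probability is divided evenly among the calls and estimates. A loop is cut off if it exceeds the number of rounds proved for it.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
In case 1, let $\cala=\calx=\{1,\ldots,B\}$, with $a$ uniform and $x=a$. In case 2, let $a$ and $x$ be independent and uniform on sets of size $10(n+1)^2$. Draw independent uniformly random Boolean functions $g_1,\ldots,g_N$ on $\cala$ and $c_1,\ldots,c_N$ on $\calx$. The families $\calg$ and $\calc$ consist of these functions and their complements. Set $y=\I[g_N(a)=c_N(x)]$. Using $c_N$ on $g_N$ and $1-c_N$ on $1-g_N$ gives error 0.

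In case 1, let the {\em data} be the entire labeling of $\cala$. In case 2, let the data be the $n$ training examples and one test example, and condition on their cells being distinct and their features being distinct. This event has probability at least $0.9$. In both cases the labels in the data are independent fair coins. Because $g_N$ masks them, the data are independent of the collection of all the other functions. The same holds with $c_N$ in place of $g_N$.

Compare three runs with the same data and the same coins. The {\em true} run uses both full families. The {\em reduced} run omits index $N$ from both. The {\em hybrid} run omits index $N$ only from $\calg$. Let $E_\calc$ be the event that some call of the reduced run to the learner for $\calc$ would have a different answer over the full family. Define $E_\calg$ likewise.

On $E_\calc$, the first such call also occurs in the hybrid run. Its answer there belongs to the pair $\{c_i,1-c_i\}$ for $i=N$ and for no other $i$. Each answer singles out at most one index in this way. In the hybrid run, $c_1,\ldots,c_N$ are independent, identically distributed, and independent of everything else the run uses. The run does not depend on their order. By symmetry, $\Pr[E_\calc]\le(N/20)/N=0.05$. In the same way, $\Pr[E_\calg]\le0.05$.

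Outside these two events, the true and reduced runs agree. Given everything the reduced run sees, the labels it has not seen are fair coins. So the expected error of the true run is at least $\frac12(1-n/B)-0.1\ge0.35$ in case 1, and at least $0.9(0.5-0.1)=0.36$ in case 2.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:boost}]
Let $J=\lceil8/\beta^2\rceil$. We keep the values of $f$ in $\{0,1/J,\ldots,1\}$, starting with $f=0$. Every $\theta(f)$ is then a convex combination of 0 and the functions $\I[f\ge i/J]$, $0\le i\le J$.

In each round put $r=y-f$. One candidate is the output of the auditor. For each $i$, run the learner for $\calg$ with accuracy $\eps/2$ on the labels $r\,\I[f\ge i/J]$, and multiply its output by $\I[f\ge i/J]$ to get another candidate. If $f$ is not $\eps$-complaint-free, some candidate $h$ has $\E[hr]\ge\beta$. Estimate all these correlations to within $\beta/4$. If every estimate is below $3\beta/4$, stop; then $f$ is $\eps$-complaint-free.

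Otherwise we have a candidate with $\E[hr]\ge\beta/2$. Replace $f$ by $f+\beta h/2$, clip it to $[0,1]$, and round it to the nearest grid value. The first operation lowers $\E[(y-f)^2]$ by at least $\beta^2/2-\beta^2/4=\beta^2/4$. Clipping does not raise it, and rounding raises it by at most $1/J\le\beta^2/8$. So there are at most $8/\beta^2$ updates.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:fit}]
Start with $u=0$. Generate labeled examples as follows. With probability $1/2$, draw $(x,r)$ from cell $a$ and use the label $r/B$. Otherwise draw $x$ from $\mu$ and use the label $-u(x)/B$. The correlation of any $\phi$ with this label is $\ip{\rho_a-u}{\phi}/(2B)$. Hence the learner, with accuracy $\alpha/(8B)$, returns $h$ with
$$\ip{\rho_a-u}{h}\ge\max_{c\in\calc}|\ip{\rho_a-u}{c}|-\alpha/4.$$
Estimate $\ip{\rho_a-u}{\phi}$ to within $\alpha/4$ for every $\phi\in\{h\}\cup U\cup(-U)$. If all estimates are at most $\alpha/2$, then $u$ has the required property and we stop.

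Otherwise we have a $\phi$ with $\ip{\rho_a-u}{\phi}\ge\alpha/4$ and $\|\phi\|\le B$. Replace $u$ by $u+\alpha\phi/(4B^2)$, which lowers $\|\rho_a-u\|^2$ by at least $\alpha^2/(16B^2)$. Then clip to $[-B,B]$, which does not raise it because $|\rho_a|\le B$. Initially this quantity is at most $B^2$, so there are at most $16B^4/\alpha^2$ updates.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We construct a $(\gamma,\beta)$-auditor with $\beta=\gamma^2/(16B)$. The theorem then follows from Lemma~\ref{lem:boost} with $\gamma=\eps$.

Fix $g$ and $c$ with $|\E[g\,c\,r]|\ge\gamma$. Run Algorithm~\ref{alg:pilot}, letting the calls to {\sc Fit} fail with total probability at most $\alpha/(2B)$. Define the random variable
$$H=\max_{t\le T}\bigl|\E_\cald[g(a)\,u_t(x)\,r]\bigr|\le B.$$
If no call fails, (\ref{eq:key}) holds with $n=T$, $\rho_t=\rho_{a_t}$ and $\lambda_t=g(a_t)$. In any case its left side is at most 1 and its right side is at least $-B$. So (\ref{eq:key}) holds in expectation after $2B\cdot\alpha/(2B)=\alpha$ is added to the right side.

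Each term $g(a_t)\ip{\rho_{a_t}}{c}$ has mean $\E[g\,c\,r]$. By Jensen's inequality, the expected left side is at least $(\gamma-\alpha)^2\ge\gamma^2-2\alpha$. For $i<t$, the pilot $a_t$ is independent of $(a_i,u_i)$. Averaging over $a_t$ first gives
$$\E\bigl[g(a_i)g(a_t)\ip{\rho_{a_t}}{u_i}\bigr]=\E\Bigl[g(a_i)\E_\cald[g\,u_i\,r]\Bigr]\le\E[H].$$
Since $B^2/T\le\alpha$, we obtain $\gamma^2-2\alpha\le3\alpha+\E[H]$, and so $\E[H]\ge\gamma^2/2$. As $H\le B$,
$$\Pr[H\ge\gamma^2/4]\ge\gamma^2/(4B).$$
When $H\ge\gamma^2/4$ and the learner for $\calg$ succeeds, some candidate has correlation at least $\gamma^2/(4B)-\gamma^2/(8B)=2\beta$ with $r$.

Repeat the algorithm $O(B\gamma^{-2}\log(1/\delta))$ times. Estimate the correlations of all candidates to within $\beta/2$ and return the best. This is the required auditor. The functions $u_t$, and later the score $f$, are stored as circuits that share earlier values, so they can be evaluated in polynomial time.
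\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:transfer}]
Set
$$\alpha=\frac{\eps^2}{16},\quad\beta=\frac\alpha B,\quad J=\Bigl\lceil\frac8{\beta^2}\Bigr\rceil,\quad I=J+1,\quad T=\Bigl\lceil\frac{6IB^2}{\eps^2\delta}\Bigr\rceil.$$
Training produces lists $U_1,\ldots,U_I$, each of $T$ functions $\calx\to[-B,B]$.

{\em The procedure of a cell.} It starts with $f=0$. At level $l=1,\ldots,I$ it estimates $\E[\phi\,(y-f)\mid a]$ to within $\beta/4$ for all $\phi=\pm u/B$ with $u\in U_l$ and all $\phi=\pm\I[f\ge i/J]$. If some estimate is at least $3\beta/4$, it updates $f$ as in the proof of Lemma~\ref{lem:boost}. Otherwise it stops, and keeps $f$ from then on. With $O(I\beta^{-2}\log(I(T+J)/\delta))$ examples, all estimates are accurate with probability $1-\delta/3$. This is the number of examples claimed. If the estimates are accurate, there are at most $J$ updates, so the cell stops at some level $l$. At that point the condition on threshold rules holds, and $|\E[u\,(y-f)\mid a]|\le\beta B=\alpha$ for all $u\in U_l$.

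{\em Training.} Given $U_1,\ldots,U_{l-1}$, a {\em state} is the pair $(a,f)$ obtained by drawing a random cell and running it through the first $l-1$ levels. Let $\rho$ be the function $\rho_a$ for the residual $y-f$. To build $U_l$, draw $T$ independent states, with functions $\rho_1,\ldots,\rho_T$. Fit $u_t$ to $\rho_t$ against $\calc\cup\{u_i:i<t\}$, with accuracy $\alpha$ and total failure probability $\delta/(3I)$.

{\em Analysis.} Fix $c$ and $l$, and condition on the earlier lists. Call $\rho$ {\em uncovered} by a set $U$ if $|\ip\rho c|>\eps$ and $|\ip\rho u|\le\alpha$ for all $u\in U$. Let $k$ be the number of $t$ for which $\rho_t$ is uncovered by $\{u_i:i<t\}$. If $k\ge1$ and no fit fails, apply Lemma~\ref{lem:key} to this subsequence, with $\lambda_t$ the sign of $\ip{\rho_t}{c}$. It gives
$$\eps^2-2\alpha\le B^2/k+2\alpha,$$
and so $k\le2B^2/\eps^2$. Therefore $\E[k]\le2B^2/\eps^2+T\delta/(3I)$.

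Let $P$ be the probability that a fresh state is uncovered by $U_l$. State $t$ is independent of $\{u_i:i<t\}$ and has the law of a fresh state. A state uncovered by $U_l$ is uncovered by every subset of $U_l$. Hence $\E[k]\ge TP$, and $P\le2\delta/(3I)$.

If a new cell has accurate estimates and its score fails to answer $c$, then its state was uncovered at the level where it stopped. Summing over levels, the failure probability is at most $\delta/3+2\delta/3=\delta$.

For the last claim, fix the best $c_1,\ldots,c_s$. With probability at least $1-s\delta=1-\eps$ the score answers all of them. By Lemma~\ref{lem:threshold}, its error in the cell is then within $4\eps$ of the smallest of their errors.
\end{proof}

The last two proofs use the inequality of \citet{Fre}. If a martingale starts at 0, has increments of absolute value at most $R$, and has total conditional variance at most $v$, then it reaches $t>0$ with probability at most $\exp(-t^2/(2v+2Rt/3))$. We also use the Paley--Zygmund inequality in the form $\Pr[Z^2\ge\E[Z^2]/4]\ge\frac9{16}\E[Z^2]^2/\E[Z^4]$.

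\begin{proof}[Proof of Lemma \ref{lem:flat}]
Scale so that $V=1$. Let $X_k=\sigma_{ik}F(\cdot+z_{ik})$ and $G_k=N^{-1/2}(X_1+\cdots+X_k)$, so that $G_N=W_iF$. Since $\|X_k\|\le1$,
$$\|G_k\|^2\le1+\sum_{k'\le k}\Delta_{k'},\qquad\text{where }\Delta_k=2N^{-1/2}\ip{G_{k-1}}{X_k}.$$
The $\Delta_k$ are martingale differences. Stop the martingale when $\|G_k\|$ first exceeds 2. Up to and including that step, $|\Delta_k|\le4/\sqrt N$, and by Parseval's identity,
$$\E[\Delta_k^2\mid X_1,\ldots,X_{k-1}]=\frac4N\sum_S\hat F(S)^2\,\hat G_{k-1}(S)^2\le\frac{16}{N\sqrt N}.$$
If $\|G_N\|>2$, the stopped martingale exceeds 3. Freedman's inequality with $v=16/\sqrt N$ and $R=4/\sqrt N$ bounds the probability of this by $e^{-9\sqrt N/40}\le e^{-\sqrt N/5}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cube}]
Set
$$q=16\lceil\ln n\rceil,\qquad j=\Bigl\lceil\frac{4\ln n}{\ln\ln n}\Bigr\rceil,\qquad\kappa=\lceil d\rceil+4qj,$$
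$$N=25q\kappa^2,\qquad M=N^{j+1},\qquad\eta=N^{-j/2}.$$
Then $(q/16)^j\ge n^4$ and $\eta\le n^{-2}\le\eps$. For $n_0$ large, we also have $\kappa\le2n$ and $n>8\sqrt\kappa$. Both $N^j$ and $e^{qj}$ are $n^{O(\log n/\log\log n)}$.

Call $c$ {\em flat} if $\max_S|\hat F_c(S)|\le\eta$. Suppose that $|\E[g\,c^*r]|\ge\eps$ for some parity group $g$ and some $c^*\in\calc$. Since $g$ is an average of signed parities, $|\hat F_{c^*}(S^*)|\ge\eps$ for some $S^*$. We show that Algorithm~\ref{alg:amplify} returns a classifier that is not flat with probability at least $e^{-3qj}/16$.

Let $Y_b(c)$ be $N^{-j/2}$ times the weighted sum of $c$ over the examples added in iteration $b$. The algorithm maximizes $|Z(c)|$, where $Z(c)=M^{-1/2}\sum_bY_b(c)$. Let $W=W_j\cdots W_1$, and condition on all the $z_{ik}$ and $\sigma_{ik}$. The terms $M^{-1/2}Y_b(c)$ are then independent, identically distributed, symmetric, and at most $N^{-1/2}$ in absolute value. Given $a_b$ and $\tau_b$ as well, $Y_b(c)$ has mean $\tau_b(WF_c)(a_b)$. Its variance is at most 1, because the $N^j$ examples are independent. So the conditional variance $v(c)$ of $Z(c)$ satisfies
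\begin{equation}\label{eq:var}
\|WF_c\|^2\le v(c)\le\|WF_c\|^2+1.
\end{equation}

{\em Flat classifiers have small sums.} The operator $W_i$ multiplies the coefficient at $S$ by
$$\xi_i(S)=N^{-1/2}\sum_k\sigma_{ik}\chi_S(z_{ik}),$$
and $|\xi_i(S)|\le\sqrt N$. So for flat $c$ and $i\le j$, all coefficients of $W_{i-1}\cdots W_1F_c$ are at most $N^{(j-1)/2}\eta=N^{-1/2}$ in absolute value. Apply Lemma~\ref{lem:flat} successively with $V=1,2,\ldots,2^{j-1}$. Since $\sqrt N/5\ge\kappa$, we get $\|WF_c\|\le2^j$ except with probability $je^{-\kappa}$.

When this bound holds, $v(c)\le2\cdot4^j$ by (\ref{eq:var}). Put $t=4\cdot2^j\sqrt\kappa$ and $R=N^{-1/2}$. Then $2v(c)+2Rt/3\le6\cdot4^j$, so Freedman's inequality gives $|Z(c)|\le t$ except with probability $2e^{-\kappa}$. By a union bound, all flat classifiers have $|Z(c)|\le t$ except with probability
$$e^d(j+2)e^{-\kappa}\le(j+2)e^{-4qj}\le e^{-3qj}/16.$$

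{\em The classifier $c^*$ sometimes has a large sum.} The variables $\xi_1(S^*),\ldots,\xi_j(S^*)$ are independent, and each is a normalized sum of $N$ independent signs. Split the signs into $q$ equal blocks. A sum of $N/q$ signs has fourth moment at most $3(N/q)^2$. By Paley--Zygmund and symmetry, it is at least $\frac12\sqrt{N/q}$ with probability at least $3/32>e^{-3}$. Hence, with probability at least $e^{-3qj}$, we have $\xi_i(S^*)\ge\sqrt q/2$ for all $i$. In that event, by (\ref{eq:var}) and $\eps\ge1/n$,
$$\sqrt{v(c^*)}\ge\|WF_{c^*}\|\ge\eps\,(\sqrt q/2)^j=\eps\,2^j(q/16)^{j/2}\ge2^jn>2t.$$
Conditionally, $\E[Z(c^*)^4]\le3v(c^*)^2+v(c^*)/N\le4v(c^*)^2$. By Paley--Zygmund, $|Z(c^*)|>t$ with conditional probability at least $1/8$.

Combining the two parts, with probability at least $e^{-3qj}/8-e^{-3qj}/16$ the classifier $c^*$ beats every flat classifier. The output is then not flat.

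{\em The auditor.} Run $O(e^{3qj}\log(1/\delta))$ trials. For each output $c$, run the Goldreich--Levin algorithm with accuracy $\eta/2$ on the labels $r\,c(x)$. This gives a candidate $\pm\chi_S(a)c(x)$, whose correlation with $r$ is at least $\eta/2$ if $c$ is not flat. Estimate all correlations to within $\eta/8$ and return the best candidate. This is an $(\eps,\eta/4)$-auditor. Lemma~\ref{lem:boost}, with the Goldreich--Levin algorithm as the learner for $\calg$, now gives the score. The total cost is polynomial in $m$, $\log(1/\delta)$, $N^j$ and $e^{qj}$.
\end{proof}

\end{document}
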